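# Entangled Compression Saves More Communication in Distributed Optimization: How Much at Most?

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Huang and Yuan showed that the benefit of gradient compression depends on how the workers' compressors are correlated. With $n$ workers and condition number $\kappa$, independent unbiased compressors lower the total communication of accelerated gradient descent by a factor of $\min\{\sqrt n,\sqrt\kappa\}$. We ask how far a better choice of correlation can raise this factor.

We answer the question for compressors that share arbitrary entanglement, while the workers still evaluate gradients classically and upload ordinary bits. If all workers have the same bit budget, entanglement gains nothing beyond logarithmic factors. If the server may choose message lengths, the saving rises to $\tilde\Theta(\min\{n,\sqrt\kappa\})$ and no further. In high dimension $d$, first-order algorithms must upload $\Omega(d(n+\sqrt\kappa)\ln(1/\epsilon))$ bits in total to reach relative accuracy $\epsilon$. This bound assumes neither unbiasedness nor a linear-span condition. A multiscale accelerated method uploads $\tilde O(d(n+\sqrt\kappa))$ bits, against $\tilde O(d(n+\sqrt{n\kappa}))$ for ADIANA. Matching bounds also hold for generally convex functions.

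## 1 Introduction

In distributed optimization, $n$ workers hold functions on $\mathbb R^d$, and a server minimizes their average using the messages they upload. When $d$ is large, gradients are compressed before they are sent. Shorter messages are noisier, so the algorithm needs more rounds. The quantity to compare is therefore the number of bits sent over the whole run.

He, Huang and Yuan [1] studied this total for unbiased compressors. Unbiasedness by itself guarantees no saving over Nesterov's method. Independent compressors save a factor of $\min\{\sqrt n,\sqrt\kappa\}$, because their errors partly cancel, and ADIANA [2] attains this factor.

The matching lower bound of [1] concerns linear-spanning algorithms and a worst-case choice of independent compressors. It leaves room for compressors that are designed to cooperate. The strongest such cooperation known to be physically possible is entanglement. It includes shared randomness as a special case, and it cannot carry a message by itself. This suggests a first question.

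> *Q1. Can entangled compressors alone save more than independent ones?*

Here "alone" means that we keep the convention of [1] that every worker sends the same number of bits. Section 4 shows that the answer is no. The hard instance, however, has only two workers with anything to report, so equal budgets are wasteful on it. This leads to a second question.

> *Q2. If the server may also decide how many bits each worker sends, how much can be saved at most?*

We show that the answer is $\min\{n,\sqrt\kappa\}$, up to logarithmic factors. For example, with $n=\sqrt\kappa$ workers, ADIANA uploads about $d\kappa^{1/4}$ bits per worker. Our algorithm uploads $\tilde O(d)$ on average, the cost of a polylogarithmic number of gradients.

### 1.1 Contributions

- We prove bit lower bounds for first-order algorithms with arbitrary entangled compressors. They allow biased and nonlinear messages, local steps, and any number of rounds.
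- Under equal budgets, these bounds extend the limit found in [1] to all such compressors.
- With adaptive message lengths, we give an algorithm that replaces the factor $\sqrt n$ by $n$ and matches our lower bound up to logarithms. Its numbers of rounds and gradient evaluations are within logarithmic factors of those of Nesterov's method.

**Table 1.** Bits per worker for strongly convex problems, with logarithmic factors omitted.

| Result | Compressors | Message lengths | Cost |
|---|---|---|---|
| Lower bound [1]† | independent unbiased | equal | $d+d\sqrt{\kappa/n}$ |
| **Lower bound (Thm. 1)**‡ | entangled | equal | $d+d\sqrt{\kappa/n}$ |
| **Lower bound (Thm. 2)**‡ | entangled | adaptive | $d+d\sqrt\kappa/n$ |
| Nesterov [3] | none | equal | $d\sqrt\kappa$ |
| ADIANA [1, 2] | independent unbiased | equal | $d+(1+d/\sqrt n)\sqrt\kappa$ |
| **Algorithm 1 (Thm. 3)** | entangled | adaptive | $d+(1+d/n)\sqrt\kappa$ |

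† For linear-spanning algorithms and worst-case compressors. ‡ For every choice of compressors, under the dimension condition (1).

### 1.2 Related work

**Communication compression.** The uplink cost of ADIANA remains the benchmark in recent work [4]. Classically correlated compressors are known to help when the local functions are similar [5]. We assume no similarity. The random rotation in our protocol comes from [6].

**Lower bounds.** Tsitsiklis and Luo [7] and Korhonen and Alistarh [8] give bit lower bounds for unrestricted classical protocols, but these do not grow with $\kappa$. See also [9]. Our instance hides Nesterov's chain [3], split between two groups of workers as in [10], inside two random reflections. Revealing a random matrix one query at a time is standard in matrix-vector lower bounds [11, 12]. Those works count queries, while we count the bits needed to choose useful queries. Lemma 1 is a folklore guessing argument, related to [13].

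**Quantum communication.** Our averaging subroutine combines amplitude estimation [14], the simulation of quantum queries by messages [15], and teleportation [16]. Quantum savings are known for inner products [17], for regression with a quantum state as output [18], and for certain structured models [19]. For ring all-reduce, entanglement saves a factor of exactly two [20]. We need only approximate averages, which is why a larger saving is possible.

**Acceleration and variance reduction.** Zhang et al. [21] insert quantum mean estimation into Katyusha [22]. This is the closest algorithm to ours. It counts oracle queries, and its bound keeps a factor $n^{1/3}$ in front of $\sqrt\kappa$. We avoid such a factor by working at all time scales together. The design draws on nested variance reduction [23], dyadic prefix sums [24], and acceleration by averaging with optimistic predictions [25].

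## 2 Problem setup

We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, where $n\ge2$ and worker $i$ holds $f_i$.

### 2.1 Function class

We use the class of [1], with the origin as the starting point.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$. The function $f$ has a minimizer $x^\star$ with $\|x^\star\|^2\le\Delta$.

Write $\kappa=L/\mu$ and $\Lambda=L\Delta/\epsilon$, and assume $\Lambda\ge400$ throughout. The usual iteration complexity of accelerated methods is of order
$$
\mathcal T=\begin{cases}\sqrt\kappa\,\ln(\mu\Delta/\epsilon)&\text{if }\epsilon\le\mu\Delta/400\quad\text{(strongly convex case)},\\ \sqrt\Lambda&\text{otherwise}\quad\text{(generally convex case)}.\end{cases}
$$
The notation $\tilde O$ hides powers of $\ln(nd\Lambda)$.

### 2.2 Compressor class

Before the functions are chosen, the server and the workers may share any quantum state. A worker produces a message by measuring its own registers, and the measurement may depend on everything it has seen. The message is a string of ordinary bits. Deterministic compressors, independent compressors and compressors with shared randomness are special cases.

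### 2.3 Algorithm class

**Definition 1.** For $N\ge1$, the class $\mathcal A_N$ consists of the following algorithms.

1. Worker $i$ accesses $f_i$ through at most $N$ classical queries. It submits any point $y$ and receives $f_i(y)$ and $\nabla f_i(y)$.
2. In each of finitely many rounds, the server sends each worker an arbitrary message and a length, possibly zero. The worker replies with that many bits.
3. The server finally outputs a point $\hat x$.

Local computation is unrestricted. An algorithm is *$\epsilon$-accurate* if $\mathbb Ef(\hat x)-f(x^\star)\le\epsilon$ on every instance satisfying Assumption 1.

## 3 Total communication cost

### 3.1 Formulation

As in [1], only uploads are charged. If the workers together send at most $B$ bits in every execution, the total communication cost per worker is $\mathrm{TCC}=B/n$. For messages of a common fixed length, this is the per-round cost times the number of rounds, which is the measure used in [1].

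We may assume that the limits on bits and queries hold on all inputs, since each party can stop when its limit is reached.

### 3.2 A bound on what the uploaded bits reveal

Our lower bounds use only one property of the shared state. It is proved in Appendix A.

**Lemma 1.** Let $S$ be a set of workers. Let $\phi$ be a random variable that affects the execution only through the oracle answers given to $S$, and that is independent of the shared state and the other oracles. Let $Y$ be a classical record kept by the server and the remaining workers. For every $b\ge0$ there is a probability measure $Q$, not depending on $\phi$, such that for every event $E$,
$$
\mathbb P(Y\in E,\ S\text{ sends at most }b\text{ bits}\mid\phi)\le2^b\,Q(E).
$$

## 4 Entanglement alone cannot save more communication

Like the bounds of [1], ours concern high dimension. For a sufficiently large absolute constant $C$, we require
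$$
d\ \ge\ C\,nN\Lambda^5\ln^2(2d).\tag{1}
$$
For fixed $n$ and $\Lambda$, this allows a number of gradient evaluations nearly linear in $d$.

**Theorem 1.** Assume (1). If an $\epsilon$-accurate algorithm in $\mathcal A_N$ lets every worker send at most $b$ bits, then
$$
b=\Omega\Big(d\ln\Lambda+\frac{d\,\mathcal T}{\sqrt n}\Big).
$$

The proof is in Appendix B. In the strongly convex case, ADIANA attains this cost up to logarithms. Under equal budgets, independent unbiased compressors are therefore as good as any entangled ones.

## 5 Entanglement with adaptive message lengths saves more communication

### 5.1 An intuition on why entanglement can help

Suppose the server wants the mean of the workers' vectors, with error $1/m$ relative to their typical norm. Classical sampling uses $m^2$ workers per coordinate, so it costs about $d\min\{m^2,n\}$ bits.

An accelerated method tolerates an error that lasts for $m$ iterations when its relative size is about $1/m$. The cost per iteration at this time scale is then $d\min\{m^2,n\}/m$. It peaks at $d\sqrt n$, which is the cost of ADIANA.

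Amplitude estimation replaces $m^2$ samples by $m$ queries, so every time scale should cost about $d$ per iteration. A single query addresses all workers in superposition. When the queries for all $d$ coordinates are made together, each worker's load concentrates, and a short message suffices.

For a tuple $\mathbf v=(v_1,\dots,v_n)$, write $v=\frac1n\sum_iv_i$ and $\|\mathbf v\|_{\rm rms}^2=\frac1n\sum_i\|v_i\|^2$. The following subroutine is constructed in Appendix C.

**Proposition 1.** Let worker $i$ hold $v_i\in\mathbb R^d$ with $\|v_i\|\le6$. Let $m\ge1$, let $\xi,\delta\in(0,1/2)$, and put $\ell=\ln(ndm/(\xi\delta))$. There is a protocol $\mathrm{Agg}(\mathbf v,m)$ that uses $O(m\ell^{1/2})$ rounds and uploads $O(m(n+d)\ell^{5/2})$ bits in total. With probability at least $1-\delta$, its output satisfies
$$
\|\hat v-v\|\le\frac{\|\mathbf v\|_{\rm rms}+\xi}{m}.\tag{2}
$$

### 5.2 Lower bounds with entangled compressors

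**Theorem 2.** Assume (1). Every $\epsilon$-accurate algorithm in $\mathcal A_N$ satisfies the following bounds.

- **Strongly convex:** $\ \mathrm{TCC}=\Omega\Big(d\ln\dfrac{L\Delta}\epsilon+\dfrac{d\sqrt\kappa}{n}\ln\dfrac{\mu\Delta}\epsilon\Big)$.
- **Generally convex:** $\ \mathrm{TCC}=\Omega\Big(d\ln\dfrac{L\Delta}\epsilon+\dfrac dn\sqrt{\dfrac{L\Delta}\epsilon}\Big)$.

The first term holds for all $d$ and $N$, even if each worker knows its function completely.

The proof is in Appendix B. Nesterov's method costs about $d\,\mathcal T$ bits per worker. The saving therefore cannot exceed $\min\{n,\mathcal T\}$, up to logarithms.

### 5.3 A nearly optimal multiscale algorithm

Rescale so that $L=\Delta=1$, and let $\mathbb B$ be the unit ball. The algorithm runs in stages of $T=2^J$ iterations.

Within a stage, put $x_t=z_t=x_0$ for $t\le0$, and let $\mathbf g_t=(\nabla f_i(x_t))_{i\le n}$. Let $s_j(t)$ be the largest multiple of $2^j$ strictly below $t$. Define
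$$
\mathbf a_j(t)=2^{-j}\sum_{s_j(t)-2^j<r\le s_j(t)}\mathbf g_r,\qquad \mathbf v_j(t)=\mathbf a_j(t)-\mathbf a_{j+1}(t).
$$
The tuple $\mathbf v_j(t)$ changes only once every $2^j$ iterations. Each worker computes its own entry from its past gradients.

**Algorithm 1 (one stage).** *Input:* $x_0\in\mathbb B$, $T=2^J$ with $J\ge1$, and a tolerance $\xi$.

Set $\theta=8J/T$, $\gamma=1/(169J^3\theta)$, $w=\sum_{k=1}^Tk^{-2}$ and $\hat G_0=0$. Each worker uploads $\nabla f_i(x_0)$ to accuracy $\xi$, and the server averages these to get $\hat g_0$. For $t=1,\dots,T$:

1. For each $0\le j<J$ such that $2^j$ divides $t-1$, set $\hat v_j\leftarrow\mathrm{Agg}(\mathbf v_j(t),2^j)$.
2. The server estimates $g_1+\dots+g_t$ by $\hat G_t=t\hat g_0+\sum_{j<J}(t-s_{j+1}(t))\,\hat v_j$.
3. The server computes
$$
z_t=\mathrm{Proj}_{\mathbb B}\Big(\frac{\sum_{k=1}^Tk^{-2}z_{t-k}-\gamma(\hat G_t-\hat G_{t-1})}{w}\Big),\qquad x_t=\frac{\theta z_t+\sum_{k=1}^Tk^{-2}x_{t-k}}{\theta+w}.
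$$
4. The server broadcasts $x_t$, and each worker evaluates $\nabla f_i(x_t)$.

*Output:* $\bar x=\frac1T\sum_{t=1}^Tx_t$.

The weights $k^{-2}$ damp oscillations at every time scale. This damping absorbs the errors (2), even though they may be biased.

**Theorem 3.** For all $n$ and $d$, a preprocessing step followed by $O(\ln\Lambda)$ stages of Algorithm 1 is $\epsilon$-accurate. It uses $\tilde O(\mathcal T)$ rounds and $\mathcal T\ln^{O(1)}\Lambda$ gradient evaluations per worker. Its cost is as follows.

- **Strongly convex:** $\ \mathrm{TCC}=\tilde O\big(d+(1+d/n)\sqrt\kappa\big)$.
- **Generally convex:** $\ \mathrm{TCC}=\tilde O\big(d+(1+d/n)\sqrt{L\Delta/\epsilon}\big)$.

The proof is in Appendix D.

**Tightness.** The number of gradient evaluations does not depend on $d$, so the algorithm satisfies (1) once $d$ is polynomially large. Theorems 2 and 3 then give the optimal cost $\tilde\Theta(d+d\,\mathcal T/n)$ in both cases. When $\min\{n,d\}\ge\mathcal T$, the cost is $\tilde\Theta(d)$, and optimality needs neither (1) nor any restriction on access to the local functions.

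## 6 Conclusion

The saving $\min\{\sqrt n,\sqrt\kappa\}$ of [1] is the limit for entangled compressors with equal budgets. With adaptive message lengths, the limit is $\min\{n,\sqrt\kappa\}$, and it is attained up to logarithms.

The results have three limitations. The $\mathcal T$-dependent lower bounds do not cover gradient queries made in superposition, or workers that make on the order of $d$ queries. We prove no separate lower bound for classical protocols with adaptive lengths, so our improvement is measured against the best published classical cost. Finally, the algorithm assumes noiseless quantum operations.

## Appendix A. Proof of Lemma 1

Consider a modified execution. The server draws a uniform string $s\in\{0,1\}^{\lfloor b\rfloor}$ and reads its successive bits in place of the replies of $S$. If the string runs out, the execution stops and $Y$ takes a fixed admissible value. The workers in $S$ act as before, but their replies are not delivered.

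Nothing now passes from $S$ to the other parties, and local operations by $S$ do not change their reduced state. The law $Q$ of $Y$ therefore does not depend on $\phi$.

For a string $\sigma$ of length at most $b$, let $E_\sigma$ be the event that the replies of $S$ concatenate to $\sigma$ and $Y\in E$. If $s$ begins with $\sigma$, the two executions perform the same operations along $E_\sigma$. Hence
$$
\mathbb P(E_\sigma\mid\phi)\le2^{b}\,\mathbb P_{\rm mod}(E_\sigma,\ s\text{ begins with }\sigma\mid\phi).
$$
The events on the right are disjoint and contained in $\{Y\in E\}$. Summing over $\sigma$ proves the lemma. ∎

## Appendix B. Proofs of Theorems 1 and 2

We construct one example for each term. Matrix norms are spectral unless marked $F$. We use three standard Gaussian facts [27].

- An $r\times m$ standard Gaussian matrix has expected norm at most $\sqrt r+\sqrt m$.
- For $m\le d$, a $d\times m$ standard Gaussian matrix $G$ satisfies $\|G^\top G/d-I\|=O(\sqrt{m/d})$ with probability at least $0.99$.
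- If a set has Gaussian measure at least $1/2$, the distance to it exceeds $s$ with probability at most $e^{-s^2/2}$.

We also need two classical matrix inequalities; for the first, see [26]. A *staircase* is a set of positions $\{(s,t):s\le h_t\}$ with $h_1\le h_2\le\cdots$.

**Lemma 2.**

(a) For a matrix with $m$ columns, zeroing the entries outside a staircase, or those inside it, multiplies the norm by at most $2+\log_2m$.

(b) If $M$ is strictly lower triangular, then $\|M^j\|^2\le\|M\|_F^{2j}/j!$.

*Proof.* (a) Let $t_0$ be the middle column. The staircase consists of the rectangle $\{s\le h_{t_0},\,t\ge t_0\}$ and two smaller staircases. These two use disjoint rows and columns, and each has at most $m/2$ columns. Induction gives the factor $1+\log_2m$. The complement costs one more.

(b) Let $r_s$ be the squared norm of row $s$, and let $\|u\|=1$. By Cauchy–Schwarz, $(M^ju)_s^2\le r_s\sum_{t<s}(M^{j-1}u)_t^2$. Iterating gives
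$$
\|M^ju\|^2\le\sum_{s_1<\dots<s_j}r_{s_1}\cdots r_{s_j}\le\Big(\sum_sr_s\Big)^j\Big/j!.\qquad∎
$$

### B.1 Example 1: the term $d\ln\Lambda$

Let $u$ be uniform in the ball of radius $\sqrt\Delta$. Independently, let $y_1,\dots,y_{n-1}$ be uniform in a ball of large radius $R$, and set $y_n=nu-\sum_{i<n}y_i$. Take $f_i(x)=\frac L2\|x-y_i\|^2$. Then $x^\star=u$, and Assumption 1 holds.

Some worker $i$ sends at most $B/n$ bits in expectation. Each of the following events has probability at least $3/4$:

- worker $i$ sends at most $4B/n$ bits;
- $\|\hat x-u\|^2\le8\epsilon/L$;
- the conditional law of $u$ given $(y_l)_{l\ne i}$ is uniform on its whole ball.

The first two claims follow from Markov's inequality. The third event always holds if $i=n$. For $i<n$, the conditional law is uniform on the part of the ball where $\|nu-\sum_{l\ne i}y_l\|\le R$. This is the whole ball whenever $\|y_i\|\le R-2n\sqrt\Delta$, which has probability at least $3/4$ for large $R$.

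Condition on $(y_l)_{l\neq i}$, and apply Lemma 1 with $S=\{i\}$, $\phi=y_i$ and $Y=\hat x$. Comparing volumes gives
$$
\tfrac14\le2^{4B/n}(8/\Lambda)^{d/2}.
$$
Thus $B/n=\Omega(d\ln\Lambda)$. The argument does not depend on how a worker accesses its own function.

### B.2 Example 2: the term involving $\mathcal T$

**Proposition 2.** Assume (1) and $\epsilon\le\mu\Delta/400$. Fix two disjoint groups of $p$ workers each, and suppose that $\kappa':=1+2p(\kappa-1)/n\ge9$. If an $\epsilon$-accurate algorithm in $\mathcal A_N$ lets these groups send at most $B$ bits together, then
$$
B=\Omega\big(d\sqrt{\kappa'}\ln(\mu\Delta/\epsilon)\big).
$$

*Proof.* Rescale so that $\Delta=1$. Assume that $d$ is even; otherwise add a coordinate on which every $f_i$ equals $\frac\mu2x_d^2$.

**(Step 1: the functions.)** By a *reflection* we mean a symmetric orthogonal matrix of trace zero. Let $X_1,X_2$ be independent uniformly random reflections, and fix a unit vector $q_0$. Each worker in group $a\in\{1,2\}$ holds
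$$
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4x^\top(I-X_a)x-\lambda\langle q_0,x\rangle.
$$
The remaining workers hold the same function without the middle term. All these functions are $L$-smooth and $\mu$-strongly convex. With $\rho=\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\ge\frac12$, we have
$$
\nabla^2f=\frac{\mu(\kappa'-1)}4\big((\rho+\rho^{-1})I-X_1-X_2\big).
$$

Obtain $q_1,q_2,\dots$ from $q_0$ by applying $X_1,X_2,X_1,\dots$ in turn. Obtain $q_{-1},q_{-2},\dots$ in the same way, starting with $X_2$. These are unit vectors with $(X_1+X_2)q_j=q_{j-1}+q_{j+1}$. For a suitable deterministic $\lambda$, it follows that
$$
x^\star=\sum_{j\in\mathbb Z}c_jq_j,\qquad c_j=c_0\rho^{|j|},\qquad\sum_jc_j^2=\tfrac12,\qquad\sum_jc_j\le\sqrt\kappa.
$$

For a large absolute constant $C_1$, set
$$
J=\lceil C_1\sqrt\kappa\ln\Lambda\rceil,\qquad N'=nN+1,\qquad m=N'+4J+1,\qquad\eta=\sqrt{m/d}\,\ln(2d).
$$
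We have $\rho^J\le\Lambda^{-C_1}$. Since $\kappa\le\Lambda$, condition (1) gives $J^2\eta=O(C^{-1/2}\Lambda^{-5/4}\ln^{5/2}\Lambda)$ for fixed $C_1$. Choosing first $C_1$ and then $C$, we can ensure
$$
J^2\eta+\rho^J\le c/\Lambda\tag{3}
$$
for any desired absolute constant $c>0$.

**(Step 2: revealing the reflections.)** Let the workers act one after another within each round, so that all queries are ordered in time. A query $y$ by group $a$ can be answered from $X_ay$.

Let $\mathcal K$ be the span of the earlier queries to $X_a$ and their images. This subspace is invariant under $X_a$, and a query inside it reveals nothing. Call any other query *new*, and let $v$ be its normalized component orthogonal to $\mathcal K$. Almost surely,
$$
X_av=\alpha v+\sqrt{1-\alpha^2}\,w,\qquad X_aw=\sqrt{1-\alpha^2}\,v-\alpha w,\tag{4}
$$
for a unit vector $w$ orthogonal to $\mathcal K$ and $v$.

The block (4) has trace zero. By induction and rotational invariance, given the history, $X_a$ restricted to $\mathcal K^\perp$ is a uniform reflection, independent of the other matrix. This remains true when the algorithm holds a quantum state, because that state depends on the matrices only through the classical answers.

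Thus $w$ is uniform on its sphere and independent of $\alpha$. Also $(1+\alpha)/2$ has the law $\mathrm{Beta}(d'/4,d'/4)$ with $d'=\dim\mathcal K^\perp$, so $\mathbb E\alpha^2=O(1/d)$.

We may therefore simulate each oracle from its own independent list $(\alpha_t,g_t)_{t\le m}$, where $g_t\sim\mathcal N(0,I_d)$. At the $t$-th new query, $w_t$ is the normalization of $g_t-P_tg_t$, where $P_t$ projects onto the span of $v_1,w_1,\dots,w_{t-1},v_t$.

When the algorithm ends, let both groups query $\hat x$. Each group then makes dummy queries until it has made exactly $N'$ new ones. Call all queries up to this point *algorithmic*. Afterwards, for the analysis only, query both oracles at the vectors $q_j$ with $|j|\le2J$, in order of $|j|$, and pad to $m$ new queries each.

Collect the vectors $v_t,w_t,g_t$ of oracle $a$ in $d\times m$ matrices $V_a,W_a,G_a$. The columns of $[V_a\ W_a]$ are orthonormal. Let $\tilde V_a$ consist of the first $N'$ columns of $V_a$.

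We use the following observation twice. Suppose that orthonormal vectors $e_1,e_2,\dots$ are generated adaptively, and that the first $h_t\le2m$ of them are fixed before $g_t$ is used. The numbers $\langle e_s,g_t\rangle$ with $s\le h_t$ can be completed by independent entries to a standard Gaussian matrix. Lemma 2(a) gives
$$
\mathbb E\,\big\|\big(\langle e_s,g_t\rangle\mathbf 1_{s\le h_t}\big)_{s,t}\big\|=O(\eta\sqrt d).\tag{5}
$$

Applied to $v_1,w_1,v_2,\dots$, this bounds the matrix with columns $P_tg_t$. The sums $\sum_t\alpha_t^2$ and $\sum_t(\|g_t\|^2/d-1)^2$ have mean $O(m/d)$. Markov's inequality and the Gaussian facts above now show that, with probability at least $0.9$,
$$
\max_t|\alpha_t|,\quad\|W_a-G_a/\sqrt d\|,\quad\|W_1^\top W_2\|,\quad\|W_a^\top q_0\|\quad\text{are all }O(\eta)\tag{6}
$$
for both oracles.

**(Step 3: few bits give little progress.)** Let $\mathcal C$ be the set of $N'\times m$ matrices of norm at most $4\sqrt m$. It has Gaussian measure at least $1/2$. For any fixed value of $\tilde V_1$, the matrix $\tilde V_1^\top G_2$ is standard Gaussian.

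Apply Lemma 1 with $S$ equal to group 2, $\phi$ equal to its list, and $Y=\tilde V_1$. This gives
$$
\mathbb P\big(\mathrm{dist}_F(\tilde V_1^\top G_2,\mathcal C)^2>2(B+5)\big)\le2^Be^{-B-5}\le e^{-5}.
$$
Outside this event,
$$
\tilde V_1^\top G_2/\sqrt d=D+\Xi,\qquad\|D\|_F^2\le2(B+5)/d,\qquad\|\Xi\|\le4\sqrt{m/d}.
$$

Call a position $(s,t)$ *early* if query $s$ to $X_1$ precedes query $t$ to $X_2$, and *late* otherwise. The early positions form a staircase that contains all columns $t>N'$. By (5), the early part of $\tilde V_1^\top G_2/\sqrt d$ has norm $O(\eta)$ with probability at least $0.99$. By Lemma 2(a), the late part of $\Xi$ has norm $O(\eta)$.

Write the late part of $D$ as $[M_1\ 0]$, where $M_1$ is $N'\times N'$. Together with (6) and the symmetric argument, we obtain
$$
\tilde V_1^\top W_2=[M_1\ 0]+O(\eta),\qquad\tilde V_2^\top W_1=[M_2\ 0]+O(\eta).\tag{7}
$$
Arrange $M_1$ and $M_2$ in one matrix $M$, indexed by the $2N'$ algorithmic queries in time order. Then
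$$
M\text{ is strictly lower triangular},\qquad\|M\|\le1+O(\eta),\qquad\|M\|_F^2\le4(B+5)/d.\tag{8}
$$
Statements (6)–(8) hold together with probability at least $1/2$. The rest of the proof is deterministic on this event.

For $0\le j\le2J$, let $a(j)$ be the index with $q_{j+1}=X_{a(j)}q_j$. Put $\beta_j=\|W_{a(j)}^\top q_j\|$. Since $q_j$ has been queried, (4) and (6) give
$$
\big\|q_{j+1}-W_{a(j)}V_{a(j)}^\top q_j\big\|\le\beta_j+O(\eta).\tag{9}
$$
By (6) and (9), $\beta_0=O(\eta)$ and $\beta_{j+1}\le\beta_j+O(\eta)$. Hence $\beta_j=O(J\eta)$ and $|\langle q_0,q_{j+1}\rangle|=O(J\eta)$. The same argument applies to negative indices.

For $i\ne j$, cancelling repeated reflections shows that $\langle q_i,q_j\rangle=\langle q_0,q_l\rangle$ for some $l$ with $0<|l|\le|i|+|j|$. Therefore
$$
|\langle q_i,q_j\rangle|=O(J\eta)\qquad(i\ne j,\ |i|,|j|\le J).\tag{10}
$$

Let $u_j\in\mathbb R^{2N'}$ equal $\tilde V_{a(j)}^\top q_j$ on the queries to $X_{a(j)}$, and zero elsewhere. By (7) and (9), $u_{j+1}=Mu_j+O(J\eta)$. Since $\|M\|^J=O(1)$, we get $u_j=M^ju_0+O(J^2\eta)$ for $j\le J$.

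The output $\hat x$ lies in the column span of $[\tilde V_a\ W_a]$ for both $a$. It follows that
$$
|\langle\hat x,q_j\rangle|\le\|\hat x\|(\|u_j\|+\beta_j)\le\|\hat x\|\big(\|M^j\|+O(J^2\eta)\big)\qquad(0\le j\le J).\tag{11}
$$

**(Step 4: the optimization error.)** Let $k$ be the largest integer with $\rho^{2k}\ge100\epsilon/\mu$. Then $k\ge1$ and $k=\Omega(\sqrt{\kappa'}\ln(\mu/\epsilon))$. Put
$$
\tau=\sum_{j\ge k}c_jq_j,\qquad\sigma^2=\sum_{j\ge k}c_j^2=\frac{\rho^{2k}}{2(1+\rho^2)}\ge\frac{25\epsilon}\mu=\frac{25\kappa}\Lambda.
$$

Suppose that $4(B+5)/d\le k/(10^4e)$. By (8) and Lemma 2(b), $\|M^j\|\le100^{-j}$ for $j\ge k$. Since $\sigma\ge2^{-k-1}$, Cauchy–Schwarz gives $\sum_{j\ge k}c_j\|M^j\|\le\sigma^2/20$.

Apply (10) and (11) to indices of absolute value at most $J$, and use $\|q_j\|=1$ for the others. We obtain
$$
\|x^\star\|^2\le\tfrac12+\zeta,\quad\|\tau\|^2\le\sigma^2+\zeta,\quad\langle x^\star,\tau\rangle\ge\sigma^2-\zeta,\quad|\langle\hat x,\tau\rangle|\le\|\hat x\|\Big(\frac{\sigma^2}{20}+\zeta\Big),
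$$
where $\zeta=O(\kappa(J^2\eta+\rho^J))$. By (3), $\zeta\le\sigma^2/20$. In particular, the instance satisfies Assumption 1.

If $\|\hat x\|\le2$, then $\langle x^\star-\hat x,\tau\rangle\ge\frac34\sigma^2$, so $\|\hat x-x^\star\|\ge\sigma/2$. If $\|\hat x\|>2$, the same bound is immediate. Strong convexity gives
$$
f(\hat x)-f(x^\star)\ge\mu\sigma^2/8>3\epsilon.
$$
So with probability at least $1/2$, the instance is valid and the error exceeds $3\epsilon$. This contradicts $\epsilon$-accuracy. Hence $B+5>dk/(4\cdot10^4e)$, which proves the proposition. ∎

### B.3 Combining the examples

In the strongly convex case, Theorem 1 follows by taking $p=1$ and $B=2b$, for which $\kappa'\ge\kappa/n$. Theorem 2 follows by taking $p=\lfloor n/2\rfloor$, for which $\kappa'\ge2\kappa/3$. If $\kappa'<9$, the second term of either theorem is $O(d\ln\Lambda)$, and Example 1 suffices.

In the generally convex case, apply the same argument with strong convexity parameter $400\epsilon/\Delta$. This lies between $\mu$ and $L$, so the instances belong to the given class. Their condition number is $\Lambda/400$. ∎

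## Appendix C. Proof of Proposition 1

**(Step 1: reduction to probabilities.)** Worker $i$ uploads $r_i$, the smallest multiple of $\xi$ exceeding $\|v_i\|$. Let $\bar r=\frac1n\sum_ir_i\le\|\mathbf v\|_{\rm rms}+\xi$, and let $\nu_i=r_i/(n\bar r)$.

Let $O$ be a shared uniformly random orthogonal matrix, and put $\beta=\sqrt{2\ln(6nd/\delta)}$. A coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. So with probability at least $1-\delta/3$, all the numbers
$$
p_{ik}=\frac12+\frac{\sqrt d\,(Ov_i)_k}{4\beta r_i}
$$
lie in $[1/4,3/4]$. Workers clip any that do not. When no clipping occurs,
$$
p_k:=\sum_i\nu_ip_{ik}=\frac12+\frac{\sqrt d\,(Ov)_k}{4\beta\bar r}.
$$
Estimating every $p_k$ within $1/(4\beta m)$ therefore gives $\|\hat v-v\|\le\bar r/m$, which implies (2).

**(Step 2: an ideal circuit.)** Define
$$
U_{ik}=\begin{pmatrix}\sqrt{1-p_{ik}}&\sqrt{p_{ik}}\\ \sqrt{p_{ik}}&-\sqrt{1-p_{ik}}\end{pmatrix},\qquad U_k=\sum_i|i\rangle\langle i|\otimes U_{ik},\qquad|\nu\rangle=\sum_i\sqrt{\nu_i}\,|i,0\rangle.
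$$
Then $U_k^2=I$, and the last qubit of $U_k|\nu\rangle$ equals 1 with probability $p_k$. Let $Z$ flip the sign when that qubit is 1, and put $\Gamma_k=U_k(2|\nu\rangle\langle\nu|-I)U_kZ$.

Amplitude estimation [14, Theorem 12] prepares $U_k|\nu\rangle$ together with a counter register. It applies $\Gamma_k$ at most $K-1$ times, controlled on the counter, and then measures the counter in the Fourier basis. With probability at least $8/\pi^2$, it returns $p_k$ within $\pi/K+\pi^2/K^2$.

Take $K=\lceil8\pi\beta m\rceil$, and use the median of $O(\ln(d/\delta))$ runs for each $k$. All estimates then have the required accuracy with probability at least $1-\delta/3$.

Because $U_k^2=I$, the calls to $U_k$ need no control. Execute all $R=O(d\ln(d/\delta))$ runs side by side. The circuit has at most $2K$ layers of calls, and the server can perform all its other operations alone.

The operators $\Gamma_k$ and $Z$ preserve the plane spanned by
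$$
\sum_i\sqrt{\nu_i(1-p_{ik})}\,|i,0\rangle\qquad\text{and}\qquad\sum_i\sqrt{\nu_ip_{ik}}\,|i,1\rangle.
$$
In any unit vector of this plane, index $i$ has probability at most $3\nu_i$, because $p_{ik},p_k\in[1/4,3/4]$. For each counter value, the state lies in the plane either just before or just after each call to $U_k$. The call does not change the distribution of the index, so the same bound holds at every call.

**(Step 3: routing the calls.)** Give worker $i$ a packet of
$$
c_i=\lceil18R\nu_i+\log_2(n/\delta')\rceil\ \text{ slots},\qquad\delta'=(\delta/(12K))^2.
$$
A slot consists of a label in $\{0,\dots,d\}$ and a qubit, both initially zero. One layer is implemented as follows.

1. Controlled on the index registers, the server assigns the first $c_i$ runs with index $i$ to the slots of packet $i$. It swaps each assigned qubit into its slot and adds that run's coordinate $k$ to the label, modulo $d+1$. This permutes basis states, so it is unitary.
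2. Worker $i$ receives the packet, applies $U_{ik}$ in each slot controlled on the label $k\ge1$, and returns it.
3. The server undoes the permutation, which resets all slots to zero.

This agrees with the ideal layer on every basis state in which no index $i$ occurs more than $c_i$ times.

In the ideal circuit, the runs are in a product state. The number of occurrences of $i$ is thus distributed as a sum of independent indicators with mean at most $3R\nu_i\le c_i/6$. By the Chernoff bound, it exceeds $c_i$ with probability at most $2^{-c_i}\le\delta'/n$.

Hence the real and ideal layers, applied to the ideal state, differ by at most $2\sqrt{\delta'}$ in norm. Telescoping over the layers, the final states differ by at most $4K\sqrt{\delta'}=\delta/3$. The total failure probability is at most $\delta$.

Each layer returns $\sum_ic_i=O((d+n)\ell)$ slots of $O(\ell)$ qubits. Teleportation [16] sends one qubit using two ordinary bits and one shared entangled pair. There are $O(m\ell^{1/2})$ layers, which gives the stated costs. ∎

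## Appendix D. Proof of Theorem 3

Recall that $L=\Delta=1$, so $\epsilon=1/\Lambda$.

### D.1 Preprocessing

The individual gradients may be arbitrarily large, so we first center them. Worker $i$ rounds $\sqrt d\,\nabla f_i(0)$ to the nearest $k_i\in\mathbb Z^d$ and uploads it modulo $\lceil4n\sqrt d\rceil$. This costs $O(d\ln(nd))$ bits per worker.

Since $\|\nabla f(0)\|\le1$, the entries of $\sum_ik_i$ are at most $\frac32n\sqrt d$ in absolute value. The server therefore recovers $\bar k=\frac1n\sum_ik_i$ exactly and broadcasts it.

Worker $i$ replaces $f_i$ by $f_i-\langle k_i-\bar k,\cdot\rangle/\sqrt d$. This leaves $f$ unchanged and gives $\|\nabla f_i(0)\|\le2$. Thus $\|\nabla f_i\|\le3$ on $\mathbb B$. All iterates stay in $\mathbb B$, so Proposition 1 applies to every call.

### D.2 One stage

Put $F_t=f(x_t)-f(x^\star)$ and $R_t=\|z_t-x^\star\|^2$. Let $G_t=\sum_{r=1}^tg_r$ and $E_t=\hat G_t-G_t$. With both indices running from 1 to $T$, define
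$$
\mathcal G=\sum_{t,k}\frac{\|\mathbf g_t-\mathbf g_{t-k}\|_{\rm rms}^2}{k^2},\qquad\mathcal Z=R_T+\sum_{t,k}\frac{\|z_t-z_{t-k}\|^2}{k^2}.
$$
The accumulated error is $\mathcal E=\sum_t\langle E_t-E_{t-1},z_t-x^\star\rangle$.

**Lemma 3.** The iterates satisfy
$$
\sum_{t=1}^TF_t+\frac{\mathcal G}{2\theta}+\frac{\mathcal Z}{2\gamma}\le\frac{2J}\theta F_0+\frac J\gamma R_0+|\mathcal E|.
$$

*Proof.* The optimality condition of the projection gives
$$
2\gamma\langle\hat G_t-\hat G_{t-1},z_t-x^\star\rangle\le\sum_kk^{-2}\big(R_{t-k}-R_t-\|z_t-z_{t-k}\|^2\big).\tag{12}
$$
Each $f_i$ is convex and 1-smooth, so
$$
\langle\nabla f_i(x),x-y\rangle\ge f_i(x)-f_i(y)+\tfrac12\|\nabla f_i(x)-\nabla f_i(y)\|^2.
$$
We also have $\theta(z_t-x_t)=\sum_kk^{-2}(x_t-x_{t-k})$ and $\langle g_t,x_t-x^\star\rangle\ge F_t$. Therefore
$$
\langle g_t,z_t-x^\star\rangle\ge F_t+\frac1\theta\sum_kk^{-2}\Big(F_t-F_{t-k}+\tfrac12\|\mathbf g_t-\mathbf g_{t-k}\|_{\rm rms}^2\Big).\tag{13}
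$$
For a nonnegative sequence $(y_t)$ that is constant on $t\le0$, telescoping gives
$$
\sum_{t,k}k^{-2}(y_{t-k}-y_t)\le y_0\sum_{k\le T}k^{-1}-y_T\le2Jy_0-y_T.
$$
Sum (12) and (13) over $t$, and apply this bound to $R_t$ and $F_t$. The identity $\hat G_t-\hat G_{t-1}=g_t+E_t-E_{t-1}$ completes the proof. ∎

**Lemma 4.** If every call satisfies (2), then $|\mathcal E|\le13J^{3/2}\sqrt{\mathcal G\mathcal Z}+10T\xi$.

*Proof.* Fix $t$, suppress it in $s_j$, $a_j$ and $v_j$, and set $P_j=G_{s_j}+(t-s_j)a_j$. Then $P_J=tg_0$ and $P_0=G_{t-1}+g_{t-1}$.

Either $s_{j+1}=s_j$, or $s_{j+1}=s_j-2^j$ and $G_{s_j}-G_{s_{j+1}}=2^ja_j$. In both cases $P_j-P_{j+1}=(t-s_{j+1})v_j$. Summing over $j$ gives
$$
E_t=t(\hat g_0-g_0)-(g_t-g_{t-1})+\sum_{j<J}(t-s_{j+1})(\hat v_j-v_j).\tag{14}
$$

With the convention $z_{T+1}=x^\star$, summation by parts gives $\mathcal E=\sum_t\langle E_t,z_t-z_{t+1}\rangle$. The first term of (14) contributes $\sum_t\langle\hat g_0-g_0,z_t-x^\star\rangle$, which is at most $2T\xi$ in absolute value. The second contributes at most $\sqrt{\mathcal G\mathcal Z}$, by Cauchy–Schwarz.

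For the third term, fix $j$, put $m=2^j$, and consider a block $I_p=(pm,(p+1)m]$ with $0\le p<T/m$. On this block, $\mathbf v_j$ has a constant value $\mathbf v^{(p)}$, and $\hat v_j$ is constant. The weights $t-s_{j+1}$ are positive, increasing, and at most $2m$. By Abel summation and (2), the block contributes at most
$$
2\big(\|\mathbf v^{(p)}\|_{\rm rms}+\xi\big)D_p,\qquad\text{where }D_p=\max_{t\in I_p}\|z_t-z_{(p+1)m+1}\|\le2.\tag{15}
$$

We bound both factors with one inequality. Let $A$ and $A'$ be adjacent intervals of equal length $h$, and let $\bar y_A$ and $\bar y_{A'}$ be the averages of a sequence over them. Jensen's inequality and $|r-r'|<2h$ give
$$
\|\bar y_A-\bar y_{A'}\|^2\le4\sum_{r\in A,\,r'\in A'}\frac{\|y_r-y_{r'}\|^2}{(r-r')^2}.\tag{16}
$$

*The gradient factor.* Let $\boldsymbol\delta_p$ be the average of $\mathbf g_r$ over $I_{p-1}$ minus its average over $I_{p-2}$. It vanishes for $p\le0$. By (16), $\sum_p\|\boldsymbol\delta_p\|_{\rm rms}^2\le4\mathcal G$.

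For even $p$ we have $\mathbf v^{(p)}=\frac12\boldsymbol\delta_p$, and for odd $p$ we have $\mathbf v^{(p)}=\boldsymbol\delta_p+\frac12\boldsymbol\delta_{p-1}$. Hence $\sum_p\|\mathbf v^{(p)}\|_{\rm rms}^2\le9\mathcal G$.

*The iterate factor.* Let $\mathcal Z_p$ collect the terms of $\mathcal Z$ with both times in $I_p$. For $t\in I_p$, pass from $z_t$ to $\bar z_{I_p}$ through the averages over the dyadic intervals containing $t$. Each of the $j$ steps is half the difference between the averages over two adjacent intervals. Different steps use disjoint pairs in (16). Thus $\|z_t-\bar z_{I_p}\|^2\le j\mathcal Z_p$, and
$$
D_p^2\le(4j+1)\big(\mathcal Z_p+\|z_{(p+1)m}-z_{(p+1)m+1}\|^2\big).
$$
Summing over $p$ gives $\sum_pD_p^2\le4J\mathcal Z$.

By (15) and Cauchy–Schwarz, level $j$ contributes at most $12\sqrt{J\mathcal G\mathcal Z}+4\xi T/2^j$. Adding the $J$ levels and the first two terms proves the lemma. ∎

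### D.3 Restarting and counting bits

Our choice of $\gamma$ gives
$$
\frac{\mathcal G}{2\theta}+\frac{\mathcal Z}{2\gamma}\ge\sqrt{\frac{\mathcal G\mathcal Z}{\theta\gamma}}=13J^{3/2}\sqrt{\mathcal G\mathcal Z}.
$$
If all calls succeed, Lemmas 3 and 4 and convexity therefore yield
$$
f(\bar x)-f(x^\star)\le\frac{F_0}4+\frac{1352J^5}{T^2}R_0+10\xi.
$$

Let $\bar\kappa=\min\{\kappa,1/\epsilon\}$. We always have $R_0\le4$, and $R_0\le2\kappa F_0$ when $\mu>0$. Hence $R_0\le\bar\kappa(2F_0+4\epsilon)$.

Choose $\xi=\epsilon/80$, and choose the least $J\ge1$ with $T^2\ge2^{16}J^5\bar\kappa$. Then $T=O(\sqrt{\bar\kappa}\ln^{5/2}(2\bar\kappa))$, and
$$
f(\bar x)-f(x^\star)\le F_0/2+\epsilon/4.
$$
The initial error is at most $1/2$. Run $S=\lceil\log_2(2/\epsilon)\rceil$ stages, each starting from the previous output. The final error is at most $3\epsilon/4$.

There are at most $2ST$ calls. With $\delta=\epsilon/(16ST)$, all of them succeed except with probability $\epsilon/8$. The error is at most 2 everywhere on $\mathbb B$, so the expected error is at most $\epsilon$.

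In each stage, forming $\hat g_0$ costs $\tilde O(nd)$ bits. Level $j$ makes $T/2^j$ calls, each using $\tilde O(2^j(n+d))$ bits and $\tilde O(2^j)$ rounds. In every execution, the whole algorithm therefore uploads
$$
B=\tilde O\big(nd+(n+d)\sqrt{\bar\kappa}\big)
$$
bits in $\tilde O(\sqrt{\bar\kappa})$ rounds. Each worker evaluates at most $S(T+1)$ gradients. Since $\sqrt{\bar\kappa}\le\mathcal T$, dividing $B$ by $n$ proves Theorem 3. ∎
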